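\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\st}{\operatorname{st}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\VCdim}{\operatorname{VCdim}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cS}{\mathcal{S}}

\title{Small maximal classes and large gaps among extremal classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moran and Warmuth extended the optimal compression scheme for maximum classes to extremal classes. To show that this is a real extension they exhibited extremal classes that are maximal but not maximum. Their examples have VC dimension $n-2$ on $n$ points and miss the Sauer--Shelah bound by fewer than $n$ concepts. We determine how small such classes can be. For every fixed $d\ge2$, the smallest maximal extremal class of VC dimension $d$ has $\Theta(n)$ concepts, while a maximum class has $\Theta(n^d)$.

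The same authors conjectured that one can always remove a concept from a non-empty extremal class and keep it extremal. This is known to be false, and we determine how many concepts may have to be removed. We construct arbitrarily large maximum classes of VC dimension~$3$ in which every proper extremal subclass omits a constant fraction of the concepts. This is optimal up to the constant, and it cannot happen in VC dimension~$2$.
\end{abstract}

\section{Introduction}

The VC dimension limits the size of a concept class, and classes that reach the limit have enough structure to be compressed optimally. There are two limits of this kind. The Sauer--Shelah bound counts all sets of at most $d$ points, and the classes that attain it are called \emph{maximum}. The Sandwich Theorem counts only the shattered sets, and the classes that attain this sharper bound are called \emph{extremal} (also ample or lopsided). Sample compression schemes of size equal to the VC dimension were given by \citet{FW95} for maximum classes and by \citet{MW16} for extremal classes.

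We study two quantitative questions suggested by the latter paper. The first is about adding concepts. A compression scheme for a class also works for its subclasses, so the classes that matter are the \emph{maximal} ones, for which every additional concept raises the VC dimension. How far below the Sauer--Shelah bound can a maximal extremal class be?

The second is about removing concepts. If an extremal class can be dismantled one concept at a time while staying extremal, then it has an unlabeled compression scheme of size equal to its VC dimension. Such a \emph{corner peeling} does not always exist, but one might hope to peel in small batches instead. How large must the batches be?

\subsection*{Previous work}

Every maximal class of VC dimension $1$ is maximum \citep{Dud85}. For $d\ge2$, \citet{FKKP22} constructed maximal classes of size at most $4^{d+1}$ on arbitrarily large domains. They enlarge the domain by duplicating points, which gives classes that are not extremal. The only maximal extremal classes we know of in the literature that are not maximum are those of \citet[Section~2.2]{MW16}. They have $n=2^k+k$ points and VC dimension $n-2$, and they fall short of the Sauer--Shelah bound by $2^k-k-1$ concepts out of nearly $2^n$. A related line of work asks how much the VC dimension must grow when an arbitrary class is embedded in a maximum or extremal one \citep{RRB15,CCHMY24}.

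A \emph{corner} of an extremal class is a concept whose removal leaves an extremal class. \citet{KW07} conjectured that maximum classes have corners. \citet{MW16} conjectured the same for extremal classes, and more strongly that any two nested extremal classes differing in at least two concepts have a third one strictly between them. Corners exist in VC dimension at most~$2$ \citep{MR14}, and there the stronger conjecture holds as well, by a theorem of Litman reported in \citet{MW16}. \citet{CCMW22} refuted all three conjectures. They showed that a construction of \citet{Hall04} is a maximum class of VC dimension~$3$ on $12$ points with no corner, and noted that its products with other extremal classes have no corners either. This shows that removing one concept may not be enough, but it leaves open how many are needed.

\subsection*{Our results}

Our main result is that for $d\ge2$ and $n\ge2d^2$, the smallest maximal extremal class $C$ of VC dimension $d$ on $n$ points satisfies
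\[
\frac{2^{d+1}-2}{d+1}\,n\;<\;|C|\;\le\;(4ed)^d\,n
\]
(Theorem~\ref{thm:chain} and Corollary~\ref{cor:linear}). The construction is explicit, and it also gives every order of growth between $n$ and $n^d$. Its key ingredient is a maximum class of VC dimension $d$ that contains two \emph{disjoint} maximum classes of VC dimension $d-1$.

Our second result is a family of arbitrarily large maximum classes $C$ of VC dimension~$3$ such that every extremal class $D\subsetneq C$ satisfies
\[
|C\setminus D|\ge |C|/299
\]
(Theorem~\ref{thm:gap}). So the very first batch of a peeling can need $\Omega(n^3)$ concepts. The constant cannot be raised above $1/2$, since fixing a non-constant point to its more frequent label gives a proper extremal subclass. The proof uses Hall's class as a black box.

\subsection*{Organization}

Section~\ref{sec:prelim} contains the definitions and the known facts we use. In Section~\ref{sec:maximal} we construct the small maximal classes, and in Section~\ref{sec:gap} the classes without large extremal subclasses. Section~\ref{sec:disc} lists what remains open.

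\section{Extremal classes}\label{sec:prelim}

\subsection{Preliminaries}

\paragraph{Concepts and restrictions.}
A concept class $C$ is a set of functions from a finite domain $\dom(C)$ to $\{0,1\}$. We also view concepts as bit strings and as subsets of the domain. The \emph{one-inclusion graph} of $C$ joins two concepts that differ at exactly one point, and that point is the \emph{label} of the edge. We call $C$ connected if this graph is connected. The restriction of $C$ to a set $S$ is written $C|S$, and $C-x$ is the restriction to all points other than $x$.

\paragraph{Cubes and reductions.}
An \emph{$S$-cube} is a set of $2^{|S|}$ concepts that agree outside $S$. Their common restriction to the points outside $S$ is the \emph{tag} of the cube. A cube with $|S|=2$ is a \emph{square}. The \emph{reduction} $C^S$ is the class of tags of the $S$-cubes contained in $C$. We write $C^x$ for $C^{\{x\}}$, and note that $|C|=|C-x|+|C^x|$.

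\paragraph{Shattering.}
The class $C$ \emph{shatters} $S$ if $C|S=\{0,1\}^S$, and \emph{strongly shatters} $S$ if it contains an $S$-cube. These two families of sets are denoted by $s(C)$ and $\st(C)$. Both are closed under taking subsets, and $\st(C)\subseteq s(C)$. The largest size of a shattered set is $\VCdim(C)$.

\paragraph{Maximum and maximal classes.}
Let $\Phi_d(n)=\sum_{i=0}^d\binom ni$. By the Sauer--Shelah Lemma, a class of VC dimension $d$ on $n$ points has at most $\Phi_d(n)$ concepts. It is \emph{maximum} if it has exactly that many. A class $C$ is \emph{maximal} if $\VCdim(C\cup\{c\})>\VCdim(C)$ for every concept $c\notin C$ on the same domain.

\subsection{Basic properties}

The next two theorems are standard. See \citet{Paj85}, \citet{BR95} and \citet{BCDK06} for extremal classes, and \citet{GW94} and \citet{FW95} for maximum classes.

\begin{theorem}[Sandwich Theorem]\label{thm:sandwich}
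Every class satisfies $|\st(C)|\le|C|\le|s(C)|$. If one of the inequalities is an equality then so is the other.
\end{theorem}

In the case of equality $C$ is called \emph{extremal}, and then $s(C)=\st(C)$. Maximum classes and the empty class are extremal.

\begin{theorem}\label{thm:basic}
An extremal class is connected, and its restrictions, its reductions and its intersections with cubes are extremal. If $C$ is maximum of VC dimension $d$, then $C|S$ is maximum of VC dimension $d$ when $|S|\ge d$, and $C^S$ is maximum of VC dimension $d-|S|$ when $|S|\le d$.
\end{theorem}

In particular, a maximum class of VC dimension $d$ contains exactly one $S$-cube for each set $S$ of size $d$. An extremal subclass that shatters $S$ must contain this cube.

We recognize maximum classes by the following test.

\begin{lemma}\label{lem:test}
Let $C$ be a class on $n\ge d$ points that strongly shatters every set of size $d$. If $|C|\le\Phi_d(n)$, and in particular if $\VCdim(C)\le d$, then $C$ is maximum of VC dimension $d$.
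\end{lemma}
\begin{proof}
We have $\Phi_d(n)\le|\st(C)|\le|C|\le\Phi_d(n)$. So $C$ is extremal and shatters exactly the sets of size at most $d$.
\end{proof}

The next fact is well known; see for example \citet{RRB15}.

\begin{lemma}\label{lem:flag}
A maximum class $C$ of VC dimension $d\ge1$ contains a maximum class of VC dimension $d-1$ on the same domain.
\end{lemma}
\begin{proof}
For $d=1$ take a single concept. For $d\ge2$ fix one of the $n$ points, $x$. By induction $C^x$ contains a maximum class $C'$ of VC dimension $d-2$. The subclass $(C^x\times\{0\})\cup(C'\times\{1\})$ of $C$ strongly shatters all sets of size $d-1$. Its size is $\Phi_{d-1}(n-1)+\Phi_{d-2}(n-1)=\Phi_{d-1}(n)$, so Lemma~\ref{lem:test} applies.
\end{proof}

Finally, Section~\ref{sec:gap} uses two known results about corners.

\begin{theorem}[{\citealp{Hall04}; \citealp[Theorem~4.5]{CCMW22}}]\label{thm:hall}
There is a maximum class $H$ of VC dimension $3$ on $12$ points such that $H\setminus\{c\}$ is not extremal for any $c\in H$.
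\end{theorem}

\begin{theorem}[{Litman; see \citealp[Section~4]{MW16}}]\label{thm:litman}
If $D\subsetneq C$ are extremal and $\VCdim(C)\le2$, then $C$ has a corner that does not belong to $D$.
\end{theorem}

For completeness, Appendix~\ref{app:litman} contains a proof of Theorem~\ref{thm:litman}.

\section{Maximal extremal classes of linear size}\label{sec:maximal}

An extremal class is small when it shatters few sets. We show that a maximal extremal class can have all its shattered sets confined to short windows of the domain.

\begin{theorem}\label{thm:chain}
Let $d,m\ge2$, and let the domain be partitioned into parts $X_1,\dots,X_m$ of at least $d^2$ points each. Let $\cS$ be the family of sets of size at most $d$ that are contained in $X_i\cup X_{i+1}$ for some $i<m$. Then there is a maximal extremal class $C$ of VC dimension $d$ with $s(C)=\cS$.
\end{theorem}

The plan is to put a maximum class on each window $X_i\cup X_{i+1}$ and to take all concepts that are allowed in every window. This makes maximality easy. The difficulty is that distant windows tend to vary independently, so that their VC dimensions add up. The following lemma prevents this. The concepts of $A$ will let the labels to the left of a part vary, those of $B$ will let the labels to its right vary, and no concept will do both.

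\begin{lemma}\label{lem:disjoint}
For $d\ge2$ and $k\ge d^2$ there is a maximum class $M$ of VC dimension $d$ on $k$ points that contains two disjoint maximum classes $A$ and $B$ of VC dimension $d-1$ on the same $k$ points.
\end{lemma}

\subsection{Two disjoint maximum subclasses}

Place the points on a circle $\Z_k$. An \emph{arc} $[q,p]$ is a sequence $q,q+1,\dots,p$ of between $1$ and $k$ consecutive points; it starts at $q$ and ends at $p$. Cut the circle into $d$ arcs of at least $d$ points each. We call them \emph{blocks}, and we \emph{mark} the first point of each block. The \emph{deficit} of a set $U\subseteq\Z_k$ on an arc $I$ is
\[
\delta_U(I)=(\text{number of marked points in } I)-|U\cap I|.
\]
The three classes are
\begin{align*}
M&=\{U:\text{every } p\notin U \text{ is the end of an arc } I \text{ with } \delta_U(I)>0\},\\
A&=\{U:|U|\le d-1\},\\
B&=\{U\in M: U \text{ contains a block}\}.
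\end{align*}

\begin{example}
For $d=2$ and $k=4$, with blocks $\{1,2\}$ and $\{3,4\}$, we get
\begin{gather*}
M=\big(\{00,01,11\}\times\{00,01,11\}\big)\cup\{1000,0010\},\\
A=\{0000,1000,0100,0010,0001\},\qquad B=\{1100,1101,1111,0111,0011\}.
\end{gather*}
\end{example}

The definition of $M$ is modeled on parking on a circular street. Its analysis uses the classical Cycle Lemma \citep{DM47,Ran60}: \emph{if integers placed around a circle sum to $1$, then there is a point such that every arc starting there has a positive sum.} By reflection the same holds with ``ending'' in place of ``starting''.

\begin{proof}[Proof of Lemma~\ref{lem:disjoint}]
The class $A$ is maximum of VC dimension $d-1$. Its members have a positive deficit on the whole circle, so $A\subseteq M$. They are too small to contain a block, so $A\cap B=\emptyset$. By Lemma~\ref{lem:test}, it remains to prove statements (a)--(d) below.

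A set $S$ of size $d$ has deficit $0$ on the whole circle. Hence there is a unique function $h_S:\Z_k\to\Z$ with minimum value $0$ such that
\[
\delta_S([q,p])=h_S(p)-h_S(q-1)\qquad\text{for every arc }[q,p].
\]
Let $V_S=\{p\notin S:h_S(p)=0\}$.

\medskip\noindent
(a) \emph{$M$ strongly shatters every set $S$ of size $d$.}
We show that $U=V_S\cup T$ is in $M$ for every $T\subseteq S$. Given $p\notin U$, let $I=[q,p]$ be the shortest arc ending at $p$ with $h_S(q-1)=0$. Then $h_S$ is positive on $I\setminus\{p\}$, so $I$ is disjoint from $V_S$. Therefore
\[
\delta_U(I)=\delta_T(I)=h_S(p)+|(S\setminus T)\cap I|.
\]
The first summand is positive if $p\notin S$, and the second is positive if $p\in S$.

\medskip\noindent
(b) \emph{$M$ shatters no set $S$ of size $d+1$.}
The deficit of $S$ on the whole circle is $-1$. By the Cycle Lemma there is a point $p$ with $\delta_S(I)\le-1$ for all arcs $I$ ending at $p$. The one-point arc shows that $p\in S$. If $U\cap S=S\setminus\{p\}$, then $p\notin U$ and $\delta_U(I)\le\delta_S(I)+1\le0$ for all these arcs. So $U\notin M$.

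\medskip\noindent
(c) \emph{$B$ strongly shatters every set $S$ of size $d-1$.}
By the Cycle Lemma there is a point $z$ with $\delta_S([z,p])\ge1$ for all $p$. The one-point arc shows that $z$ is marked. Its block $Y$ contains only one marked point, so $Y$ is disjoint from $S$. Let $R=S\cup\{z\}$. For every $p$,
\[
h_R(p)-h_R(z-1)=\delta_S([z,p])-1\ge0,
\]
with equality for $p\in Y$. So $h_R$ takes its minimum $0$ on all of $Y$, and $Y\subseteq V_R\cup\{z\}$. By (a), the sets $V_R\cup\{z\}\cup T$ with $T\subseteq S$ belong to $M$. They contain $Y$, so they form an $S$-cube of $B$.

\medskip\noindent
(d) \emph{$B$ shatters no set $S$ of size $d$.}
Write $h=h_S$, and suppose that some $U\in B$ has $U\cap S=\{p\in S:h(p)>0\}$. Let $Y\subseteq U$ be a block, let $z$ be its marked point, and let $p$ be the first point among $z,z+1,\dots$ with $h(p)=0$.

We claim that $p\in S$. Otherwise $h(p)=h(p-1)+1>0$ in the case $p=z$, and $h(p)\ge h(p-1)>0$ in the case $p\ne z$. It follows that $p\notin U$, and hence that the arc $[z,p]$ contains all of $Y$.

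Since $U\in M$, some arc $I=[q,p]$ has $\delta_U(I)>0$. This arc does not contain $Y$, because $|Y|\ge d$ and there are only $d$ marked points. So $I$ is shorter than $[z,p]$, and $h$ is positive both at $q-1$ and on $I\setminus\{p\}$. Thus $U$ contains every point of $S\cap I$ except $p$, and
\[
\delta_U(I)\le\delta_S(I)+1=h(p)-h(q-1)+1\le0,
\]
which is a contradiction.
\end{proof}

\subsection{Chaining the windows}

\begin{proof}[Proof of Theorem~\ref{thm:chain}]
By Lemmas~\ref{lem:disjoint} and~\ref{lem:flag}, on each part $X_i$ there are two chains
\[
\{a_i\}=A_{i,0}\subset A_{i,1}\subset\dots\subset A_{i,d}=M_i,\qquad
\{b_i\}=B_{i,0}\subset B_{i,1}\subset\dots\subset B_{i,d}=M_i,
\]
where $A_{i,t}$ and $B_{i,t}$ are maximum of VC dimension $t$ and $A_{i,d-1}\cap B_{i,d-1}=\emptyset$. For $i<m$ define a class on $X_i\cup X_{i+1}$ by
\[
J_i=\bigcup_{t=0}^d B_{i,t}\times A_{i+1,d-t}.
\]
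The $t$-th product strongly shatters every set with $t$ points in $X_i$ and $d-t$ points in $X_{i+1}$. Grouping the pairs $(u,v)\in J_i$ by the least $t$ with $u\in B_{i,t}$ gives
\[
|J_i|=\sum_{t=0}^d\binom{|X_i|}{t}\Phi_{d-t}(|X_{i+1}|)=\Phi_d(|X_i|+|X_{i+1}|).
\]
So $J_i$ is maximum of VC dimension $d$. It has the following properties.
\begin{enumerate}
\item[(i)] $J_i$ contains $\{b_i\}\times M_{i+1}$ and $M_i\times\{a_{i+1}\}$.
\item[(ii)] If $(u,v)\in J_i$ and $u\ne b_i$, then $v\in A_{i+1,d-1}$.
\item[(iii)] If $(u,v)\in J_i$ and $u\in A_{i,d-1}$, then $u\notin B_{i,d-1}$ and therefore $v=a_{i+1}$.
\end{enumerate}
Now let
\[
C=\{(u_1,\dots,u_m):(u_i,u_{i+1})\in J_i\text{ for all }i<m\}.
\]
By (i), $C$ contains $(b_1,\dots,b_{i-1},u,v,a_{i+2},\dots,a_m)$ whenever $(u,v)\in J_i$. Hence $\cS\subseteq\st(C)$ and $C|(X_i\cup X_{i+1})=J_i$.

Next we count the concepts of $C$. Suppose that the first index $i$ with $u_i\ne b_i$ exists and is less than $m$. Then $u_{i+1}\in A_{i+1,d-1}$ by (ii), and repeated use of (iii) gives $u_j=a_j$ for all $j\ge i+2$. So the concept is determined by $(u_i,u_{i+1})$, and there are at most $|J_i|-|M_{i+1}|$ such concepts. This is the number of sets in $\cS$ that meet $X_i$ and no earlier part. The remaining concepts have the form $(b_1,\dots,b_{m-1},u_m)$. There are at most $|M_m|$ of them, which is the number of sets in $\cS$ contained in $X_m$. Altogether $|C|\le|\cS|\le|\st(C)|$. By Theorem~\ref{thm:sandwich}, $C$ is extremal and $s(C)=\cS$. In particular $\VCdim(C)=d$.

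Finally, if $c\notin C$, then the restriction of $c$ to some window $X_i\cup X_{i+1}$ is not in $J_i$. On that window $C\cup\{c\}$ exceeds the Sauer--Shelah bound for VC dimension $d$. So $C$ is maximal.
\end{proof}

For fixed $d$, parts of size $k$ give $\Theta(nk^{d-1})$ concepts on $n$ points, so every order of growth between $n$ and $n^d$ occurs. For $d=2$ and $k=4$ the size is exactly $13n/2-15$. Linear growth is the least possible.

\begin{corollary}\label{cor:linear}
Let $d\ge2$ and $n\ge2d^2$. The smallest maximal extremal class $C$ of VC dimension $d$ on $n$ points satisfies
\[
1+\frac{2^{d+1}-2}{d+1}\,n\le|C|\le(4ed)^d\,n.
\]
\end{corollary}
\begin{proof}
For the upper bound use $m=\lfloor n/d^2\rfloor$ parts of sizes between $d^2$ and $2d^2$. Then $|\cS|\le m\,\Phi_d(4d^2)\le(4ed)^dn$.

For the lower bound let $C$ be maximal and extremal. For each $c\notin C$ there is a set $S_c$ of size $d+1$ such that $c|S_c$ is the only pattern missing from $C|S_c$. Fix a point $x$. Suppose that $C$ is closed under flipping $x$, and take any $c\notin C$. If $x\in S_c$, then $C|S_c$ has even size. If $x\notin S_c$, then $C$ shatters $x$ together with $d$ points of $S_c$. Both are impossible. So some $c\notin C$ differs from a concept of $C$ only at $x$, and for this $c$ we have $x\in S_c$.

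Let every non-empty shattered set divide one unit of weight equally among its points. All proper subsets of $S_c$ are shattered, so by symmetry $x$ receives at least $(2^{d+1}-2)/(d+1)$. The total weight is $|s(C)|-1=|C|-1$.
\end{proof}

\section{Maximum classes without large extremal subclasses}\label{sec:gap}

We now turn from adding concepts to removing them.

\begin{theorem}\label{thm:gap}
For every power of two $N$ there is a maximum class $C$ of VC dimension $3$ on $12N$ points such that every extremal class $D\subsetneq C$ satisfies
\[
|C\setminus D|\ge N^3\ge|C|/299.
\]
\end{theorem}

The class $C$ is obtained by replacing each point of Hall's class $H$ with $N$ points, so that $N^{12}$ restrictions of $C$ are copies of $H$. We show that a proper extremal subclass loses a concept in one of the copies, and that this loss spreads to all the others.

\subsection{A loss cannot be hidden by deleting a point}

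The spreading comes from the following lemma, which is the only place where we use the absence of corners.

\begin{lemma}\label{lem:delete}
Let $D\subseteq H$ be extremal and let $x$ be a point. If $D-x=H-x$, then $D=H$.
\end{lemma}
\begin{proof}
Suppose that $D\ne H$. Then $D^x\subsetneq H^x$, and by Theorem~\ref{thm:litman} the class $H^x$ has a corner $g\notin D^x$. This class is maximum of VC dimension $2$, so it has one square for each pair of points. Removing $g$ destroys exactly one strongly shattered set, which must be a pair $\{y,z\}$. Thus $g$ lies in the $\{y,z\}$-square of $H^x$ and in no other square.

Let $K$ be the $\{x,y,z\}$-cube of $H$, and let $c\in K$ be either of the two concepts that extend $g$. Some other concept $c'\in H$ agrees with $c$ on $\{x,y,z\}$. Otherwise $H\setminus\{c\}$ would shatter at most $|H|-1$ sets and would be extremal. Pick a point $w$ with $c'(w)\ne c(w)$, and let $W=\{x,y,z,w\}$.

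Exactly one pattern is missing from $H|W$. The cube $K$ supplies all patterns with the value $c(w)$ at $w$, so the missing one has the value $c'(w)$ there. It is not $c'|W$, so it differs from $c$ at some $u\in\{x,y,z\}$. Therefore the extremal class $\{f\in H:f(u)=c(u)\}$ shatters $W\setminus\{u\}$ and contains a $(W\setminus\{u\})$-cube $L$.

Suppose that $u=y$. The concepts of $H^{\{x,z\}}$ with the value $c(y)$ at $y$ form an extremal, hence connected, class. Because of $L$ this class has at least two members, and one of its members is the tag of the $\{x,z\}$-square through $c$. So this tag is incident to an edge with a label $w'\ne y$. Then $c$ lies in an $\{x,z,w'\}$-cube of $H$, and $g$ lies in a second square of $H^x$. This contradiction shows that $u\ne y$, and likewise $u\ne z$.

So $u=x$, and $L$ is the $\{y,z,w\}$-cube of $H$. Since $D-x=H-x$, the class $D$ shatters $\{y,z,w\}$ and therefore contains $L$. Hence $D$ realizes all four patterns on $\{y,z\}$ together with the value $c(x)$ at $x$. This holds for both choices of $c$, so $D$ shatters $\{x,y,z\}$. But then $K\subseteq D$, which contradicts $g\notin D^x$.
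\end{proof}

\subsection{Doubling the points of a maximum class}

Let $F$ be a maximum class of VC dimension $3$ on $\Z_n$, where $n\ge5$. Replace each point $i$ by two \emph{twins} $i'$ and $i''$. A \emph{section} is a set that contains exactly one twin from each pair.

\begin{lemma}\label{lem:double}
There is a maximum class $F^+$ of VC dimension $3$ on the $2n$ twins with the following properties.
\begin{enumerate}
\item For every section $Z$, the class $F^+|Z$ equals $F$ under the natural identification of $Z$ with $\Z_n$.
\item If $D\subseteq F^+$ is extremal and $D|Z=F^+|Z$ for every section $Z$, then $D=F^+$.
\end{enumerate}
\end{lemma}

The construction is inspired by lexicographic extensions of oriented matroids \citep{BLSWZ99}. If points are pictured as planes in space, then $i'$ and $i''$ are two nearly equal planes whose line of intersection runs between the twins of $i+1$. The proof does not use this picture.

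\begin{proof}
\emph{The class.}
Write the values of a concept at $(i',i'')$ as one letter in position $i$:
\[
\mathbf 0=00,\qquad\mathbf 1=11,\qquad\alpha=10,\qquad\beta=01.
\]
The letters $\mathbf 0,\mathbf 1$ are \emph{pure} and $\alpha,\beta$ are \emph{mixed}. Replacing the mixed letters of a word by $*$ describes a cube in $\{0,1\}^n$, which we call the \emph{shadow} of the word. A word is \emph{legal} if its shadow is contained in $F$ and no two cyclically consecutive positions read $\alpha\mathbf 1$ or $\beta\mathbf 0$. Thus a mixed letter must be $\alpha$ before $\mathbf 0$ and $\beta$ before $\mathbf 1$, and it is free before a mixed letter. For a set of letters $E$ that contains exactly one pure letter, put $\mu(E)=\alpha$ if $\mathbf 0\in E$ and $\mu(E)=\beta$ if $\mathbf 1\in E$. Then $\mu(E)$ may precede every letter of $E$.

For each $i$ we also define an \emph{extra} word $e_i$. Let $\tau$ be the tag of the $\{i,i+1,i+2\}$-cube of $F$, written in pure letters. The word $e_i$ has the letters $\beta,\mathbf 0,\mu(\{\tau_{i+3}\})$ in positions $i,i+1,i+2$, and it agrees with $\tau$ elsewhere.

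Let $F^+$ consist of the legal words and the $n$ extra words. All their shadows are contained in $F$, and every concept of $F$ gives a legal word of pure letters. This proves Property~1.

\medskip\noindent\emph{Its size.}
Let $a(S)$ be the number of $i$ with $\{i,i+1\}\subseteq S$. An $S$-cube of $F$ is the shadow of $2^{a(S)}$ legal words, so
\[
|F^+|=\sum_{|S|\le3}|F^S|\;+\sum_{|S|\le3}|F^S|\,(2^{a(S)}-1)\;+\;n.
\]
By Theorem~\ref{thm:basic}, $|F^S|$ is the number of sets $R\supseteq S$ of size at most $3$. So the first sum is $\sum_{|R|\le3}2^{|R|}$, the number of sets of at most three new points that contain no pair of twins. The second sum has contributions from $n$ pairs with $|F^S|=n-1$, from $n(n-4)$ triples with $a(S)=1$, and from $n$ triples with $a(S)=2$. Together with the last term this gives
\[
n(n-1)+n(n-4)+3n+n=n+n(2n-2),
\]
the number of sets of at most three new points that do contain a pair of twins. Hence $|F^+|=\Phi_3(2n)$.

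\medskip\noindent\emph{Its cubes.}
The four letters in position $p$ form a square. Its edges $\{\mathbf 0,\alpha\}$ and $\{\beta,\mathbf 1\}$ have the label $p'$, and its edges $\{\mathbf 0,\beta\}$ and $\{\alpha,\mathbf 1\}$ have the label $p''$. So each label has one \emph{$\alpha$-edge} and one \emph{$\beta$-edge}. The two $\alpha$-edges have different pure letters, and so do the two $\beta$-edges.

For every triple of new points we give a cube of $F^+$, written as a product $\prod_pE_p$ of sets of letters. In each case we name a set $R$ of three positions. For $p\notin R$, the set $E_p$ consists of the pure letter given by the tag of the $R$-cube of $F$. This ensures that all shadows are contained in $F$.
\begin{itemize}
\item[] \emph{Type 1: the three points are in different positions.} Let $R$ be the set of these positions. Going backwards around the circle from a position outside $R$, for each $p\in R$ let $E_p$ be the $\mu(E_{p+1})$-edge with the required label. All words in the product are legal.

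\item[] \emph{Type 2: the triple is $\{i',i'',z\}$ with $z$ in a position $l\ne i,i+1$.} Let $R=\{i,i+1,l\}$. If $l\ne i-1$, let $E_l$ be the $\mu(E_{l+1})$-edge labeled $z$. If $l=i-1$, let $E_l$ be the $\beta$-edge labeled $z$. Let $E_{i+1}=\{\mu(E_{i+2})\}$, and let $E_i$ contain all four letters. All words in the product are legal, except for $e_{i-1}$ when $l=i-1$.

\item[] \emph{Type 3: the triple is $\{i',i'',z\}$ with $z$ in position $i+1$.} Let $R=\{i,i+1,i+2\}$. Let $E_{i+2}=\{\mu(E_{i+3})\}$, let $E_{i+1}$ be the edge labeled $z$ that contains $\mathbf 0$, and let $E_i$ contain all four letters. All words in the product are legal, except for $e_i$.
\end{itemize}
By Lemma~\ref{lem:test}, $F^+$ is maximum of VC dimension $3$. In particular, the cube given for each triple is its only cube.

\medskip\noindent\emph{Property 2.}
The class $D$ shatters all triples of Type~1, so it contains their cubes.

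Let $\{i',i'',z\}$ be of Type~2, and compare the Type~1 cubes of $\{i',z,(i+1)'\}$ and $\{i',z,(i+1)''\}$. They have the same set $E_{i+2}$. So their sets $E_{i+1}$ are two edges with the same mixed letter and different pure letters. Hence $E_i=\{\mathbf 0,\alpha\}$ in one cube and $E_i=\{\beta,\mathbf 1\}$ in the other. This means that $i''$ is constantly $0$ on one cube and constantly $1$ on the other. Both cubes shatter $\{i',z\}$, so $D$ shatters $\{i',i'',z\}$. Thus $D$ contains all cubes of Type~2.

Now compare the Type~2 cubes of $\{i',i'',(i+2)'\}$ and $\{i',i'',(i+2)''\}$. Their sets $E_{i+2}$ have different pure letters, so $E_{i+1}=\{\alpha\}$ in one and $E_{i+1}=\{\beta\}$ in the other. Each twin of $i+1$ is therefore constantly $0$ on one cube and constantly $1$ on the other. Both cubes shatter $\{i',i''\}$, so $D$ also shatters the triples of Type~3. Hence $|D|=|s(D)|=\Phi_3(2n)=|F^+|$.
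\end{proof}

\subsection{Counting the lost concepts}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Let $H_0=H$ and $H_{t+1}=H_t^+$, using any cyclic order of the domain at each step. The domain of $H_t$ splits into $12$ groups of $2^t$ points, one group for each point of $H$. A \emph{transversal} consists of one point from each group. Given an extremal class $D\subseteq H_t$, call a set $T$ \emph{full} if $D|T=H_t|T$. We have the following two facts.
\begin{enumerate}
\item[(i)] For every transversal $T$, the class $H_t|T$ is a copy of $H$.
\item[(ii)] If every transversal is full, then $D=H_t$.
\end{enumerate}
Both are trivial for $t=0$ and follow for larger $t$ by induction. For (i), every transversal lies in a section, so Property~1 of Lemma~\ref{lem:double} applies. For (ii), apply the induction hypothesis to the extremal class $D|Z$ for each section $Z$. It shows that every section is full, so Property~2 applies.

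Now let $N=2^t$ and $C=H_t$, and let $D\subsetneq C$ be extremal. Suppose that two transversals $T$ and $T'$ differ in one group and that $T$ is full. Then $T\cap T'$ is full, and Lemma~\ref{lem:delete} applied to $D|T'\subseteq C|T'$ shows that $T'$ is full. Any two transversals are linked by a sequence of such changes. So either all transversals are full or none is, and (ii) excludes the first option.

Thus for every transversal $T$ the extremal class $D|T$ has fewer than $\Phi_3(12)$ concepts, and so it fails to shatter some triple in $T$. There are $N^{12}$ transversals, and a triple lies in at most $N^9$ of them. Hence at least $N^3$ triples are not shattered by $D$, and
\[
|C|-|D|=|s(C)|-|s(D)|\ge N^3.
\]
Finally, $|C|=\Phi_3(12N)=288N^3+10N+1\le299N^3$.
\end{proof}

The same phenomenon occurs in every VC dimension $d\ge3$. The extremal class $C\times\{0,1\}^{d-3}$ consists of $2^{d-3}$ copies of $C$, each of which is its intersection with a cube. A proper extremal subclass meets some copy in a proper extremal subclass, so it omits at least a $2^{3-d}/299$ fraction of the concepts.

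\section{Discussion}\label{sec:disc}

Theorem~\ref{thm:chain} shows that in every VC dimension $d\ge2$ the scheme of \citet{MW16} applies to maximal classes that are smaller than maximum classes by a factor of order $n^{d-1}$. Corollary~\ref{cor:linear} shows that this factor is optimal for fixed $d$. We have not determined the dependence on $d$: the least number of concepts per point lies between about $2^{d+1}/d$ and $(4ed)^d$. It would be $2^{\Theta(d)}$ if Lemma~\ref{lem:disjoint} held with $O(d)$ points in place of $d^2$.

Theorem~\ref{thm:gap} shows that corner peeling cannot be repaired by allowing batches of $o(|C|)$ concepts, even for maximum classes of VC dimension $3$. This limits the peeling method only, since maximum classes have optimal unlabeled compression schemes by a different argument \citep{CCMW22}. The largest fraction that can be forced in large extremal classes lies between $1/299$ and $1/2$, and we do not know its value.

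\begin{thebibliography}{99}

\bibitem[Bandelt et~al.(2006)]{BCDK06}
H.-J. Bandelt, V.~Chepoi, A.~Dress, and J.~Koolen.
Combinatorics of lopsided sets.
\emph{European J. Combin.}, 27:669--689, 2006.

\bibitem[Bj\"orner et~al.(1999)]{BLSWZ99}
A.~Bj\"orner, M.~Las~Vergnas, B.~Sturmfels, N.~White, and G.~M. Ziegler.
\emph{Oriented Matroids}. Cambridge University Press, second edition, 1999.

\bibitem[Bollob\'as and Radcliffe(1995)]{BR95}
B.~Bollob\'as and A.~J. Radcliffe.
Defect Sauer results.
\emph{J. Combin. Theory Ser. A}, 72:189--208, 1995.

\bibitem[Chalopin et~al.(2022)]{CCMW22}
J.~Chalopin, V.~Chepoi, S.~Moran, and M.~K. Warmuth.
Unlabeled sample compression schemes and corner peelings for ample and maximum classes.
\emph{J. Comput. System Sci.}, 127:1--28, 2022. Numbering as in arXiv:1812.02099.

\bibitem[Chase et~al.(2024)]{CCHMY24}
Z.~Chase, B.~Chornomaz, S.~Hanneke, S.~Moran, and A.~Yehudayoff.
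Dual VC dimension obstructs sample compression by embeddings.
In \emph{COLT}, 2024. arXiv:2405.17120.

\bibitem[Dudley(1985)]{Dud85}
R.~M. Dudley.
The structure of some Vapnik--Chervonenkis classes.
In \emph{Proceedings of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer}, volume~2, pages 495--507, 1985.

\bibitem[Dvoretzky and Motzkin(1947)]{DM47}
A.~Dvoretzky and T.~Motzkin.
A problem of arrangements.
\emph{Duke Math. J.}, 14:305--313, 1947.

\bibitem[Floyd and Warmuth(1995)]{FW95}
S.~Floyd and M.~K. Warmuth.
Sample compression, learnability, and the Vapnik--Chervonenkis dimension.
\emph{Machine Learning}, 21:269--304, 1995.

\bibitem[Frankl et~al.(2022)]{FKKP22}
N.~Frankl, S.~Kiselev, A.~Kupavskii, and B.~Patk\'os.
VC-saturated set systems.
\emph{European J. Combin.}, 2022. arXiv:2005.12545.

\bibitem[G\"artner and Welzl(1994)]{GW94}
B.~G\"artner and E.~Welzl.
Vapnik--Chervonenkis dimension and (pseudo-)hyperplane arrangements.
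\emph{Discrete Comput. Geom.}, 12:399--432, 1994.

\bibitem[Guan(2027)]{Guan27}
K.~Guan.
Ample classes of VC dimension 3 have unlabeled sample compression schemes of size 3.
arXiv:2612.41877, 2027.

\bibitem[Hall(2004)]{Hall04}
H.~T. Hall.
\emph{Counterexamples in Discrete Geometry}.
PhD thesis, University of California, Berkeley, 2004.

\bibitem[Kuzmin and Warmuth(2007)]{KW07}
D.~Kuzmin and M.~K. Warmuth.
Unlabeled compression schemes for maximum classes.
\emph{J. Mach. Learn. Res.}, 8:2047--2081, 2007.

\bibitem[M\'esz\'aros and R\'onyai(2014)]{MR14}
T.~M\'esz\'aros and L.~R\'onyai.
Shattering-extremal set systems of VC dimension at most 2.
\emph{Electron. J. Combin.}, 21(4):P4.30, 2014.

\bibitem[Moran and Warmuth(2016)]{MW16}
S.~Moran and M.~K. Warmuth.
Labeled compression schemes for extremal classes.
In \emph{ALT}, pages 34--49, 2016. arXiv:1506.00165.

\bibitem[Pajor(1985)]{Paj85}
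A.~Pajor.
\emph{Sous-espaces $\ell_1^n$ des espaces de Banach}. Hermann, Paris, 1985.

\bibitem[Raney(1960)]{Ran60}
G.~N. Raney.
Functional composition patterns and power series reversion.
\emph{Trans. Amer. Math. Soc.}, 94:441--451, 1960.

\bibitem[Rubinstein et~al.(2014)]{RRB15}
J.~H. Rubinstein, B.~I.~P. Rubinstein, and P.~L. Bartlett.
Bounding embeddings of VC classes into maximum classes.
arXiv:1401.7388, 2014.

\end{thebibliography}

\appendix
\section{Proof of Theorem~\ref{thm:litman}}\label{app:litman}

We grow $D$ by completing squares and by adding edges with new labels. The same two moves are used by \citet{Guan27}, whose Lemma~3.1 implies the following lemma.

\begin{lemma}\label{lem:square}
Let $\emptyset\ne D\subseteq C$ be extremal, and suppose that no square of $C$ has exactly three concepts in $D$. Then every edge of $C$ with exactly one end in $D$ has a label that is constant on $D$. Consequently $D=C\cap Q$, where $Q$ is the smallest cube containing $D$.
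\end{lemma}
\begin{proof}
The second statement follows from the first, since $C\cap Q$ is connected and the labels of its edges are not constant on $D$.

We prove the first by induction on the size of the domain; there is nothing to prove for the empty domain. Suppose that an edge labeled $x$ joins $c\in D$ to a concept outside $D$, and that $x$ is not constant on $D$. Say $c(x)=0$. Let $D_0$ and $C_0$ consist of the concepts of $D$ and of $C$ that vanish at $x$, with the point $x$ deleted. By induction $D_0=C_0\cap Q_0$ for a cube $Q_0$. So $C^x\cap D_0=C^x\cap Q_0$ is connected. It contains the non-empty class $D^x$, and it contains the restriction of $c$, which is not in $D^x$. Hence it has an edge $\{u,v\}$ with $u\in D^x$ and $v\notin D^x$. Then $\{u,v\}\times\{0,1\}$ is a square of $C$ with exactly three concepts in $D$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:litman}]
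It suffices to find $v\in C\setminus D$ such that $D\cup\{v\}$ is extremal. We can then repeat this step until we reach $C$, and the last concept added is a corner of $C$ outside $D$. By Theorem~\ref{thm:sandwich}, it is enough that adding $v$ creates a new strongly shattered set.

If $D$ is empty, any $v$ will do. If some $S$-cube of $C$ with $|S|=2$ has exactly three concepts in $D$, let $v$ be the fourth. Since $\VCdim(C)\le2$, this is the only $S$-cube of $C$, so $S$ is new. Otherwise, as $C$ is connected, some edge joins $D$ to a concept $v\notin D$. By Lemma~\ref{lem:square} its label $x$ is constant on $D$, so $\{x\}$ is new.
\end{proof}

\end{document}
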